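\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Blue}{\texttt{Blue}}
\newcommand{\Red}{\texttt{Red}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ot}{\widetilde{O}}

\title{Escape Sensing Games:\\ Tight Conditional Lower Bounds for Both Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an Escape Sensing Game, a blue player orders $n$ targets, and a red player then assigns them to $k$ sensors that must pause for $\tau$ steps after each use. Red's best response can be found by dynamic programming in time $(k+1)^{\tau}\poly(n,k)$, and Blue's optimal strategy by trying all $n!$ orderings. We show that neither exponent can be lowered by a constant factor unless exhaustive search for satisfiability can be beaten exponentially. An $(n!)^{1-\varepsilon}\poly(n,k)$-time algorithm for Blue would decide in time $2^{(1-\varepsilon+o(1))N}$ the satisfiability of $N$-variable CNFs with $N^{1.99}$ clauses of any width, and of arbitrary formulas of size $N^{1.01}$. This holds even for deciding whether a single target can escape, and hence for every multiplicative approximation. A $(k+1)^{(1-\varepsilon)\tau}\poly(n,k)$-time algorithm for Red would give the same speed-up for all formulas of polynomial size. In both results, $k$ and $\tau$ are part of the input.
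\end{abstract}

\section{Introduction}
Most game-theoretic models of security ask where to place protective resources. Boehmer, Han, Xu and Tambe \cite{BHXT} proposed one in which the defender only controls the order of the things being protected. In their \emph{Escape Sensing Games} (ESGs), \Blue{} sends a convoy of targets through a channel. \Red{} observes the order and tries to sense the targets, using sensors that have limited capabilities and need time to recharge.

Boehmer et al.\ proved that both players face NP-hard problems. For \Red{} they gave a dynamic program whose running time is exponential only in the recharging time. For \Blue{} they gave a bilevel program, which took about nine hours on nine targets, and they then turned to heuristics. Their paper contains no worst-case bound for \Blue{} that improves on trying all $n!$ orderings.

NP-hardness does not explain this. Many hard ordering problems, including the traveling salesman problem, can be solved in time $2^{O(n)}$. We show that, under a hardness assumption on satisfiability, ESGs do not even admit an $(n!)^{0.99}$-time algorithm.

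There are two obstacles. First, \Blue{} may permute \emph{all} targets, including those that form the gadgets of a reduction, so the gadgets must survive being taken apart. Second, an ordering holds only about $n\log n$ bits. A tight reduction from $N$ variables may therefore use only $(1+o(1))N/\log N$ targets, and nearly all of them must store variables. The targets left over to check the formula are far fewer than its clauses.

\subsection{Our Contribution}
We give two reductions from satisfiability that lose only a factor $1+o(1)$ in the exponent. Both produce games in which every target has value one.

\begin{center}
\begin{tabular}{lll}
\hline
Problem & Upper bound & Lower bound\\
\hline
\Red's best response & $(k+1)^{\tau}$ \cite{BHXT} & no $(k+1)^{(1-\varepsilon)\tau}$, under (H1)\\
Stackelberg equilibrium & $n!\cdot 3^n=(n!)^{1+o(1)}$ & no $(n!)^{1-\varepsilon}$, under (H2)\\
\hline
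\end{tabular}
\end{center}

Polynomial factors are omitted. The hypotheses are stated in Section~\ref{sec:model}. Roughly, (H1) says that formula satisfiability needs exhaustive search. (H2) says that this is already so for CNFs with subquadratically many clauses, or for formulas of size $N^{1.01}$.

The bound for \Blue{} (Theorem~\ref{thm:blue}) is our main result. It applies to deciding whether her optimal utility is positive, so it also rules out faster approximation algorithms (Corollary~\ref{cor}). Its hard instances have $\tau=\Theta(n/\log^2 n)$. The main tool is Proposition~\ref{prop:task}, which confines \Blue{} to permuting targets within prescribed zones at the cost of $o(n)$ extra targets. The bound for \Red{} (Theorem~\ref{thm:red}) is simpler, and its hard instances have $k=(1+o(1))\tau$.

\section{The Model and the Hypotheses}\label{sec:model}
An ESG has $n$ targets with positive values, $k$ sensors, a recharging time $\tau$, and a binary matrix saying which sensors can sense which targets. \Blue{} chooses an \emph{ordering}, which is a bijection $\sigma$ from the targets to $[n]$. We call two targets $t,t'$ \emph{far} if $|\sigma(t)-\sigma(t')|>\tau$, and \emph{near} otherwise. \Red{} then chooses a \emph{plan}, which gives each sensor a set of pairwise far targets that it can sense. These sets must be disjoint. We ignore this requirement when constructing plans, since duplicates can be dropped. \Blue{} maximizes, and \Red{} minimizes, the total value of the unsensed targets.

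\paragraph{Problems}
\textsc{Best Red Response} asks for an optimal plan against a given ordering. \textsc{Blue Leader Stackelberg Equilibrium} asks for an optimal ordering. Call a plan \emph{complete} if it senses all targets. We write \textsc{Escape} for the problem of deciding whether some ordering admits no complete plan, that is, whether \Blue's optimal utility is positive.

For a fixed ordering, \Red's problem can be solved in time $3^n\poly(n,k)$ by computing, for $j=1,\dots,k$, all sets of targets that the first $j$ sensors can sense together. Hence \Blue's problem can be solved in time $n!\,3^n\poly(n,k)$.

\paragraph{Hypotheses}
Formulas and circuits may use all gates of fan-in at most two, unless stated otherwise. Their size is their number of nodes. CNFs may have clauses of any width. The number of variables is $N$, which we assume to be large, and logarithms are binary.
\begin{description}
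\item[(H1)] For no $\varepsilon>0$ can satisfiability of formulas of size $L$ be decided in time $2^{(1-\varepsilon)N}\poly(L)$.
\item[(H2)] For every $\varepsilon>0$, satisfiability cannot be decided in time $O(2^{(1-\varepsilon)N})$ for at least one of the following classes: formulas of size at most $N^{1.01}$, or, for some $\delta>0$, CNFs with at most $N^{2-\delta}$ clauses.
\end{description}
Note that (H2) implies (H1). We state our theorems as reductions, which hold whatever the status of these hypotheses.

\section{Related Work}
\paragraph{ESGs and scheduling}
The closest work is \cite{BHXT}. Its dynamic program runs in time $O(n(k_\chi+1)^{\tau+2})$, where $k_\chi\le k$ is the number of sensor types. Its NP-hardness proof for \Red{} uses recharging to carry a choice from one round of targets to the next. Theorem~\ref{thm:red} builds on that idea and carries about $\log\tau$ bits per sensor instead of one. \Red's problem is a special case of interval scheduling on eligible machines, which in general is W[1]-hard in the number of machines \cite{HIMS}. Finding a complete plan is also list coloring of the $\tau$-th power of a path. The tight reductions for coloring with a fixed number of colors in \cite{LMStw} are free to design the graph, whereas here it is prescribed.

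\paragraph{Factorial lower bounds}
Bounds of the form $2^{\Omega(n\log n)}$ were derived from the Exponential Time Hypothesis (ETH) for $n\times n$ \textsc{Clique} \cite{LMS}, permutation constraint satisfaction \cite{KG}, and subgraph isomorphism \cite{CFG}. They leave the constant in the exponent unspecified, so they are compatible with $(n!)^{0.01}$-time algorithms. We borrow two ideas from this line of work: grouping variables into words of logarithmic length, and guessing how often each value occurs in order to pass from assignments to permutations.

\paragraph{Hardness of satisfiability}
Algorithms announced in October 2026 decide fixed-width CNFs in time $2^{o(N)}$, contradicting ETH and its strong form; see \cite{Gas}. We use neither hypothesis. Under the replacement advocated in \cite{MIT}, the old reductions for $n\times n$ \textsc{Clique} and graph homomorphism exclude only time $2^{O(n^{1-\varepsilon})}$. The hypothesis that CNFs of unbounded width need exhaustive search remains open \cite[Section~1.2]{MIT}, and it implies (H1). Basing lower bounds on formulas and branching programs was proposed in \cite{AHVW}. Hypothesis (H2) assumes more, as it limits the size of the formulas. We know of no algorithm that contradicts it. In particular, the new bound $2^{O(L/\sqrt{\log L})}$ for inputs of length $L$ gives nothing when $L=N^{1.01}$.

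\section{The Limits of Exact Algorithms for Escape Sensing Games}
Both reductions cut an assignment into \emph{words} of $b$ bits and represent the value of a word by the bin in which it is placed.

\begin{lemma}\label{lem:bins}
Let $C\ge h/c+2^b$. Any $h$ words with values in $\{0,1\}^b$ can be placed in bins $1,\dots,C$ of capacity $c$ so that, for some nondecreasing map $\lambda:[C]\to\{0,1\}^b$, every word in bin $a$ has value $\lambda(a)$. There are at most $4^C$ nondecreasing maps.
\end{lemma}
\begin{proof}
Fill the bins in order of value, starting a new bin for each value. The number of maps is $\binom{C+2^b-1}{C}\le 4^C$.
\end{proof}

\subsection{A Lower Bound for \Red's Best Response}

\begin{theorem}\label{thm:red}
Let $\gamma>0$. Suppose that one can decide in time $(k+1)^{\gamma\tau}\poly(n,k)$ whether a given ordering admits a complete plan. Then satisfiability of formulas of size $L$ can be decided in time $2^{(\gamma+o(1))N}\poly(L)$. In particular, (H1) implies $\gamma\ge1$.
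\end{theorem}

\begin{proof}
By the theorems of Spira \cite{Spi} and Barrington \cite{Bar}, a formula can be converted in polynomial time into a sequence of \emph{instructions} $(x,f_0,f_1)$, where $x$ is a variable and $f_0,f_1:[5]\to[5]$, with the following property. If we start in state $1$ and in each instruction apply $f_\beta$, where $\beta$ is the value of $x$, then we end in state $2$ exactly when the formula is true.

Let $g=\lceil\log N\rceil$ and $b=\lfloor\log(N/g^3)\rfloor$. Cut the variables into $h=\lceil N/b\rceil$ words, and let $C=\lceil h/g\rceil+2^b$. Then $gC=(1+o(1))N/\log N$. We build one instance for each of the $2^{o(N)}$ nondecreasing maps $\lambda:[C]\to\{0,1\}^b$.

\paragraph{Construction}
For each instruction $(x,f_0,f_1)$ in turn, the ordering contains one \emph{round} for every triple $(q,a,j)\in[5]\times[C]\times[g]$. A round consists of ten \emph{entry} targets, then $C$ \emph{fields}, then ten \emph{exit} targets. Entries and exits are indexed, in the same order, by the \emph{lanes} $(\mathrm{old},q')$ and $(\mathrm{new},q')$ for $q'\in[5]$. A field consists of $g$ \emph{memory} targets followed by two \emph{fillers}. In field $a$, we \emph{mark} the $j$-th memory target, insert a \emph{probe} target right after it, and omit one filler. Every round has length $r=C(g+2)+20$, and we set $\tau=r-2$.

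There are $gC$ \emph{memory sensors}, which can sense all memory targets. We identify $h$ of them with the words. The word containing $x$ can also sense the probes of this instruction.

We draw the following arcs in round $(q,a,j)$:
\begin{itemize}
\item from each entry to the exit of the same lane;
\item from entry $(\mathrm{old},q)$ to the marked target;
\item from the probe to exit $(\mathrm{new},f_\beta(q))$, where $\beta$ is the bit of $\lambda(a)$ in the position of $x$.
\end{itemize}
Between consecutive rounds of one instruction, each exit has an arc to the next entry of its lane. Between instructions, the arcs go from exit $(\mathrm{new},q')$ to entry $(\mathrm{old},q')$, for each $q'$. The \emph{source} is entry $(\mathrm{old},1)$ of the first round, and the \emph{sink} is exit $(\mathrm{new},2)$ of the last.

Every non-memory target except the sink has a \emph{home sensor}, which can sense that target and its out-neighbors. One more sensor can sense only the source. These \emph{local} sensors are exactly as numerous as the non-memory targets. The targets of a local sensor lie within distance $r-10$ of each other, so it senses at most one. Likewise, a memory sensor senses at most one target per round.

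\paragraph{Forward direction}
Given a satisfying assignment, take $\lambda$ and a placement from Lemma~\ref{lem:bins} with $c=g$. Give the memory sensors distinct slots $(a,j)\in[C]\times[g]$, so that a word in bin $a$ has a slot in field $a$. Follow the accepting computation from the source to the sink. In each instruction, stay in the old lane until round $(q,a,j)$, where $q$ is the current state and $(a,j)$ is the slot of the word being read. There, go to the marked target and continue from the probe.

The extra sensor senses the source, and the head of each arc used is sensed by the home sensor of its tail. Each memory sensor senses the target in its slot, except that a word senses the probe instead when the route uses it. All remaining targets are sensed by their home sensors. The position of a memory sensor within a round varies by at most one. Its targets are thus at distance at least $r-1>\tau$, and we have a complete plan.

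\paragraph{Backward direction}
In a complete plan, by counting, every memory sensor senses exactly one target in every round. Unmarked memory targets can only be sensed by memory sensors. So in each round, exactly one of the marked target and the probe is sensed by a memory sensor, and each field is served by exactly $g$ memory sensors.

From one round to the next, a memory sensor can move at most one position earlier. As each field ends with a filler, it cannot move to an earlier field. The sum of the field numbers is the same in all rounds, so every memory sensor stays in one field. Give a word that stays in field $a$ the value $\lambda(a)$.

Call an entry or exit \emph{relieved} if it is not sensed by a home sensor of its own. The sink is relieved. A relieved target other than the source is sensed by the home sensor of an in-neighbor $t$. If $t$ is an entry or exit, then $t$ is relieved. If $t$ is the probe of round $(q,a,j)$, then $t$ is sensed by the word being read, which therefore stays in field $a$. The marked target must then be sensed by the home sensor of entry $(\mathrm{old},q)$, so that entry is relieved. Tracing back in this way, we reach the source. In each instruction the resulting route changes lanes exactly once, and it does so according to the value of the variable. Hence the assignment satisfies the formula.

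\paragraph{Running time}
Each round introduces at most $2C+21$ local sensors, whose targets lie in that round and the next. The targets of local sensors introduced at least three rounds apart are far from each other. Such sensors can be merged without affecting the existence of a complete plan, so $3(2C+21)$ local sensors suffice. Now both $k$ and $\tau$ are $(1+o(1))N/\log N$, and $n=\poly(N,L)$. Thus $(k+1)^{\gamma\tau}\le2^{(\gamma+o(1))N}$.
\end{proof}

\subsection{A Lower Bound for the Stackelberg Equilibrium}

\begin{theorem}\label{thm:blue}
Let $\gamma,\delta>0$. Suppose that \textsc{Escape} can be solved in time $(n!)^{\gamma}\poly(n,k)$. Then satisfiability can be decided in time $2^{(\gamma+o(1))N}$ for each of the following:
\begin{enumerate}
\item[(i)] conjunctions of $M$ circuits, each of size at most $w$, where $w\le N^{1/50}$ and $Mw^4\le N^{2-\delta}$;
\item[(ii)] CNFs with at most $N^{2-\delta}$ clauses;
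\item[(iii)] formulas of size at most $N^{1.01}$.
\end{enumerate}
In particular, (H2) implies $\gamma\ge 1$.
\end{theorem}

\begin{corollary}\label{cor}
Assume (H2) and let $0<\varepsilon<1$. No algorithm with running time $(n!)^{1-\varepsilon}\poly(n,k)$ always finds an ordering whose utility for \Blue{} is within a finite factor of the optimum, even if all values are one.
\end{corollary}
\begin{proof}
Such an ordering has positive utility whenever the optimum is positive. Evaluating it takes time $3^n\poly(n,k)$ and solves \textsc{Escape}.
\end{proof}

We prove Theorem~\ref{thm:blue} in three steps. First, we show that ESGs can simulate a more structured game. Second, we let \Red{} use that game to compare the positions of targets chosen by a small circuit. Third, we make \Blue{} write down an assignment, which \Red{} can refute if it violates a constraint.

\subsubsection{Task Games}
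A \emph{task game} consists of the following.
\begin{enumerate}
\item Disjoint \emph{zones} $Z_1,\dots,Z_K$ of $\ell$ targets each, where $K\ge4$.
\item A set of \emph{tasks}, each labeled with a possibly empty clause over some Boolean variables, and a set $\Omega(u)$ of tasks for each target $u$.
\item A set of \emph{devices}. Each has a set of tasks and, for some $i<K$, two possibly empty sets $X\subseteq Z_i$ and $Y\subseteq Z_{i+1}$.
\end{enumerate}
\Blue{} chooses an \emph{arrangement} $\pi$, which maps each zone bijectively to $[\ell]$. \Red{} then chooses a truth assignment and an action for each device. A device either \emph{performs} one of its tasks, or \emph{picks} at most one target $u\in X$ and at most one target $v\in Y$. It may pick both only if $\pi(u)<\pi(v)$. Each picked target $u$ may perform one task from $\Omega(u)$. \Red{} wins if every task is performed or has a true clause. The arrangement is \emph{safe} if \Red{} cannot win.

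The \emph{weight} of the game is the total number of tasks, devices and literal occurrences. It does not count the sizes of the sets attached to targets and devices. These sets will become entries of the sensing matrix, which cost no targets.

\begin{proposition}\label{prop:task}
Given a task game of weight $o(\ell)$, with $\ell$ large, one can construct in polynomial time an ESG with $(1+o(1))K\ell+O(\ell\log\ell)$ targets and $\tau=(1+o(1))\ell$ that is a yes-instance of \textsc{Escape} if and only if the task game has a safe arrangement.
\end{proposition}

We first build a switch that \Red{} can operate under every ordering. It rests on the fact that any $\tau+1+x$ targets, with $x\le\tau$, contain $x$ disjoint far pairs.

\begin{lemma}\label{lem:switch}
Let $Q_0,Q_1$ be disjoint sets of targets, called \emph{ports}, with $|Q_0|+|Q_1|\le m$ and $2\le m\le\tau/100$. One can construct $O(\tau\log m)$ \emph{switch targets}, a set of \emph{switch sensors} that can sense only switch targets and ports, and a \emph{standard order} of the switch targets, with the following properties.
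\begin{enumerate}
\item[(a)] Under every ordering, even one with other targets interspersed, and for each $\theta\in\{0,1\}$, the switch sensors can sense all switch targets together with $Q_\theta$.
\item[(b)] Suppose the switch targets appear consecutively in standard order, directly followed by the ports. If the switch sensors sense all switch targets, then for some $\theta$ they sense no port in $Q_\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be the least power of two with $W\ge m$, and let $J=2\log W$. For each $\theta$ we form a \emph{chain} of sets $V^\theta_0,\dots,V^\theta_{3J},Q_\theta$. The set $V_0^\theta$ is a single target. Each later $V_i^\theta$ has the size of its predecessor, with the following exception. For each $j\in[J]$ with $j\equiv\theta\pmod 2$, the set $V^\theta_{3j-1}$ is twice as large as $V^\theta_{3j-2}$, and a \emph{pool} $P_j$ of $2\lceil2\tau/3\rceil$ targets is inserted into the chain between the two. Thus $|V^\theta_{3J}|=W$.

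Each switch target has a home sensor, which can sense that target and all targets in the next set of its chain. One \emph{choice sensor} can sense $V^0_0$ and $V^1_0$. Write $V_i=V_i^0\cup V_i^1$ and split each pool into halves $P_j^-,P_j^+$. The standard order is $V_0$, followed by
\[
P_j^-,\ V_{3j-2},\ V_{3j-1},\ P_j^+,\ V_{3j}\qquad\text{for }j=1,\dots,J.
\]

For (a), let the choice sensor sense $V_0^\theta$, which frees its home sensor. Proceed along chain $\theta$, letting the freed home sensors of each set sense the next set one-to-one. When $x$ freed sensors meet a pool, list the pool in \Blue's order and let the $i$-th sensor sense the $i$-th and the $(i+\tau+1)$-th target. This is possible because $x\le W$ and $\tau+1+W\le 4\tau/3$. It frees $2x$ home sensors for the next set. At the end, $W$ sensors are free for $Q_\theta$. All other switch targets are sensed by their home sensors.

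For (b), note that $|V_i|\le\tau/25$. Hence each switch target is near all targets in the next set of its chain. The two targets in $V_0$ are adjacent, so the choice sensor misses some $V_0^\theta$. By induction along chain $\theta$, each of its switch targets is sensed by its home sensor, which then senses nothing in the next set.
\end{proof}

The two positions of the switch will let \Red{} either play the task game or exploit a misplaced target.

\begin{proof}[Proof of Proposition~\ref{prop:task}]
We first remove the variables, by the usual cyclic splitting of occurrences \cite{Tov}. A \emph{splitter} has a \emph{middle}, a \emph{left} and a \emph{right} task, and it performs either the middle task or the other two. Replace a variable with $d$ occurrences by $d$ splitters and $d$ new tasks $q_1,\dots,q_d$, indexed cyclically. Splitter $j$ has an option ``true'' that performs $q_j$ and an option ``false'' that performs $q_{j+1}$. The option that satisfies the $j$-th occurrence also performs the task whose clause contains it. All of $q_1,\dots,q_d$ are performed exactly when the $d$ splitters agree. So we may delete the clauses and require that all tasks be performed.

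Next, replace each task $\omega$ of each splitter by a new task $\omega'$, and add a device with tasks $\{\omega,\omega'\}$ and $X=Y=\emptyset$. This device is free to perform $\omega$ exactly when the splitter performs $\omega'$. Now the tasks of the splitters are all distinct. The safe arrangements have not changed, and there are $o(\ell)$ tasks, devices and splitters. We call devices and splitters \emph{units}.

\paragraph{Construction}
We create a \emph{task wire} for each task, a \emph{lock wire} for each unit, and one \emph{alarm wire}. Let $m$ be the number of wires plus two, and let $\tau=\ell+m$. Each wire has a port. Apply Lemma~\ref{lem:switch}, where $Q_0$ holds the ports of the task wires and $Q_1$ holds the other ports.

Add two dummy zones $Z_0,Z_{K+1}$ of $\ell$ targets with $\Omega(u)=\emptyset$, and \emph{gaps} $I_0,\dots,I_{K+2}$ of $m$ targets. Gap $I_i$ consists of an \emph{anchor} $e_{2i}$, then one \emph{relay} for each wire, then an anchor $e_{2i+1}$. The wires have the same order in all gaps, with those of right tasks first and those of left tasks last. The \emph{standard ordering} for an arrangement $\pi$ consists of the switch targets in standard order, the ports, and then the \emph{track}
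\[
I_0,\ Z_0,\ I_1,\ Z_1,\ \dots,\ I_{K+1},\ Z_{K+1},\ I_{K+2},
\]
with $Z_1,\dots,Z_K$ ordered by $\pi$. Consecutive relays of a wire are at distance $\tau$. For $1\le i<K$, targets $u\in Z_i$ and $v\in Z_{i+1}$ are at distance $\tau+\pi(v)-\pi(u)$, so
\begin{equation}\label{eq:far}
u\text{ and }v\text{ are far}\iff\pi(u)<\pi(v).
\end{equation}
Let $B_j$ be the set of track targets within distance $\tau$ of $e_j$ in a standard ordering. It is the segment from $e_{j-2}$ to $e_{j+2}$, cut off at the ends of the track, and it does not depend on $\pi$.

Besides the switch sensors, we have the following sensors.
\begin{itemize}
\item \emph{Links.} A wire is a path of $K+4$ targets: its port and then its relays. Each of its $K+3$ edges is a sensor that can sense both ends. A link of a task or lock wire can also sense one alarm relay. This is the one in $I_0$ for the first link, and otherwise the one between its two ends in the standard ordering.
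\item \emph{Home sensors.} For each $u\in Z_i$, one sensor can sense $u$ and, in $I_{i+1}$, the alarm relay and the relays of the tasks in $\Omega(u)$.
\item \emph{Devices.} A device with $X\subseteq Z_i$ and $Y\subseteq Z_{i+1}$ can sense $X\cup Y$ and, in $I_{i+1}$, the relays of its tasks, its lock wire and the alarm wire.
\item \emph{Splitters.} A splitter can sense the relay of its left task in $I_2$ and that of its right task in $I_4$. In $I_3$, it can sense the relays of its middle task, its lock wire and the alarm wire.
\item \emph{Guards.} For each anchor $e_j$, guard $j$ can sense all of $B_j$ except $e_{j-2}$ and $e_{j-1}$.
\end{itemize}
We call the relay of its lock wire that a unit can sense its \emph{lock}. The number of targets is $(K+2)\ell+O(Km)+O(\tau\log m)$, as claimed.

\paragraph{Forward direction}
Let $\pi$ be safe, and suppose that its standard ordering admits a complete plan. In this ordering, links and home sensors sense at most one target each. A device that senses a relay senses nothing else. By the order of the wires within the gaps, a splitter that senses a relay in $I_3$ senses nothing else either. Anchor $e_j$ can be sensed only by guards $j-2$, $j-1$ and $j$. By induction on $j$, guard $j$ senses $e_j$ and hence nothing else.

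Suppose that the switch sensors sense no port in $Q_1$. A lock wire has one more target than links. So every unit senses its lock, and all links of lock wires are used on their own wires. Then every zone target is sensed by its home sensor. Consequently the $K+3$ relays of each task wire use up all its links. Only $K+3$ links remain for the $K+4$ targets of the alarm wire, a contradiction.

By Lemma~\ref{lem:switch}(b), the switch sensors therefore sense no port in $Q_0$. So every task wire has a relay that is sensed by a unit or by the home sensor of some target $u$. In the latter case, $u$ is sensed by a device. A device senses at most one target per zone, and \eqref{eq:far} applies if it senses two. The plan thus describes a move in which \Red{} performs all tasks, contradicting the safety of $\pi$.

\paragraph{Backward direction}
Suppose that no arrangement is safe, and let $\sigma$ be any ordering. We construct a complete plan. Note that once any one target of a wire is sensed, its links can sense the rest, one target each.

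Consider the following \emph{idle plan}. The switch sensors sense the switch targets and $Q_0$. Each guard senses its anchor, each home sensor its zone target, and each unit its lock. The links finish the task and lock wires. Only the alarm wire remains, and its links are unused. Every track target outside the alarm wire is sensed by a sensor that senses nothing else and can sense some alarm relay.

\emph{Case 1: for some $j$, a target $t\in B_j$ is far from $e_j$ under $\sigma$.} If $t$ is an anchor of smaller index, exchange the roles of the two anchors. So guard $j$ can sense $t$, and we let it sense both $e_j$ and $t$. Either $t$ is an alarm relay, or this frees a sensor, which then senses an alarm relay. The links of the alarm wire complete the plan.

\emph{Case 2: there is no such target.} For $2\le j\le 2K+3$ we have $|B_j|=2\tau+1$, so $B_j$ fills exactly the interval of radius $\tau$ around $\sigma(e_j)$. If two indices $j,j'$ in this range differ by at most two, then $B_j\cap B_{j'}$ is nonempty, and its size determines $|\sigma(e_j)-\sigma(e_{j'})|$. Any three consecutive anchors in this range therefore have their standard pairwise distances. Hence, up to a shift and a reflection of $\sigma$, these anchors are in their standard positions, and each of these sets $B_j$ fills its standard interval. Shifts and reflections do not change which pairs are far.

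For $3\le j\le2K+1$, the segment from $e_j$ to $e_{j+1}$ is $B_{j-1}\cap B_{j+2}$. So each of $Z_1,I_2,Z_2,\dots,I_K,Z_K$ fills its standard interval. Thus $\sigma$ induces an arrangement $\pi$ for which \eqref{eq:far} holds, and all of $I_2$ is far from all of $I_4$.

Take a winning move against $\pi$. Let the switch sensors sense the switch targets and $Q_1$, and let the guards sense their anchors. Each unit senses the targets it picks or the relays of the tasks it performs. The home sensor of a picked target senses the relay of the task that this target performs, if any. The other home sensors sense their own targets. Every wire now has a sensed target, and the links complete the plan.
\end{proof}

\subsubsection{Challenges}
A \emph{challenge} is a list of pairs $(u,v)$, each with $u\in Z_i$ and $v\in Z_{i+1}$ for some $i$, in which no target occurs twice. The targets that occur are its \emph{members}. It \emph{succeeds} against $\pi$ if $\pi(u)<\pi(v)$ for all its pairs.

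An \emph{$(s,E)$-generator} is a Boolean circuit with at most $s$ inputs, gates and outputs, in which a gate may compute any function given by a truth table with at most $E$ entries. On each input, it either rejects or outputs a challenge, which has at most $s$ pairs. We write $\Ot$ to hide factors polynomial in $\log\ell$.

\begin{proposition}\label{prop:gen}
Let $K=\Ot(1)$ and $s,E\le\ell^2$. Given an $(s,E)$-generator, one can construct in time $\poly(\ell)$ a task game on the same zones, of weight $\Ot(s\sqrt E+s^7\ell^{2/3})$, in which an arrangement is safe if and only if no generated challenge succeeds against it.
\end{proposition}

\begin{proof}
A task that nothing can perform forces its clause to be true. With a constant number of clauses per gate, we can therefore force a variable $z$ to equal the output of any circuit of fan-in two, at a weight linear in its size. To \emph{enable} a device when $z$ holds, we give it a task with clause $z$ that nothing else can perform. If $z$ is false, the device is then occupied. To \emph{demand} a task when $z$ holds, we give it the clause $\neg z$.

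\paragraph{Evaluating the generator}
Introduce a variable for each input and gate, and a clause that forbids rejection. For a gate $z=f(A,A')$, where $A$ and $A'$ are the two halves of its arguments, add the following.
\begin{itemize}
\item For each value $\alpha$ of $A$, a device with $X=Y=\emptyset$ that is enabled when $A=\alpha$.
\item For each value $(\alpha',\zeta)$ of $(A',z)$, a task that is demanded when $(A',z)=(\alpha',\zeta)$.
\end{itemize}
Device $\alpha$ can perform task $(\alpha',\zeta)$ if and only if $f(\alpha,\alpha')=\zeta$. Exactly one of these devices is enabled and exactly one of these tasks is demanded. So \Red{} can handle these tasks exactly when $z$ has the correct value. The weight is $\Ot(\sqrt E)$ per gate.

\paragraph{Testing the challenge}
Identify each zone with $[\ell]$. Say that $p$ \emph{separates} a challenge if no two members in the same zone are congruent modulo $p$. The product of the differences between such members is less than $\ell^{2s^2}$, so it has at most $2s^2\log\ell$ prime factors. Hence there is a bound $p_{\max}=\Ot(s^2)$ such that every generated challenge is separated by some $p\le p_{\max}$. Add variables that encode a number $p\in[p_{\max}]$, and force it to separate the output. This has weight $\Ot(s^2)$.

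Let $R=\lceil\ell^{1/3}\rceil$. A \emph{$p$-row} is a residue class modulo $pR$ within a zone, and a \emph{$p$-column} is a residue class modulo $p(R^2+1)$ within a zone. For each $p\in[p_{\max}]$, add the following.
\begin{itemize}
\item For each $i<K$, each $p$-row $X$ of $Z_i$ and each $p$-row $Y$ of $Z_{i+1}$, a device with these two sets. It is enabled when $p$ is chosen and some pair of the challenge lies in $X\times Y$.
\item For each $p$-column, a task that belongs to $\Omega(u)$ exactly for the targets $u$ in that column. It is demanded when $p$ is chosen and the column contains a member.
\end{itemize}
There are $O(Kp_{\max}^3R^2)=\Ot(s^6\ell^{2/3})$ such devices and tasks, and each condition has a circuit of size $\Ot(s)$. This gives the claimed weight.

Since $p$ separates the challenge, the enabled devices of this kind correspond one-to-one to its pairs. If the challenge succeeds, each of them picks its pair, each member performs the task of its column, and \Red{} wins.

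Conversely, suppose that \Red{} wins, and let $u$ be a member. Some target $u'$ in the column of $u$ is picked by an enabled device. So $u'$ lies in the row of a member $u''$ of that device's pair. The three targets lie in one zone and are congruent modulo $p$, which gives $u''=u$. Then $u'$ and $u$ are congruent modulo $pR(R^2+1)>\ell$, which gives $u'=u$. Thus the device of each pair picks both of its members, and the challenge succeeds.
\end{proof}

\subsubsection{Encoding an Assignment}
A challenge uses each target at most once, so it can bound the position of a target from one side only. We handle this by fixing the sum of the positions within small groups. A challenge may also need many reference targets at the same position, and we prevent this by hashing.

\begin{proof}[Proof of Theorem~\ref{thm:blue}]
We begin with (i), and call the $M$ circuits \emph{constraints}.

\paragraph{Construction}
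Set
\[
g=\lceil\log N\rceil,\quad K=g^2,\quad b=\lfloor\log(N/g^8)\rfloor,\quad
h=g\Big\lceil\frac{N}{gb(K-4)}\Big\rceil,\quad C=\Big\lceil\frac{h}{g^2}\Big\rceil+2^b .
\]
After adding unused variables, cut the variables into $(K-4)h$ words of $b$ bits. Assign $h$ words to each of the zones $Z_3,\dots,Z_{K-2}$, and partition the words into \emph{groups} of $g$. The \emph{scope} of a constraint is the union of the groups in which its variables occur. It has at most $gw$ words.

Divide the positions of a zone into block $0$, cell $1$, block $1$, \dots, cell $C$, block $C$. A \emph{block} has $4g$ positions and a \emph{cell} has $g^2$. Since $h=(1+o(1))N/g^3$ and $2^bg^2\le N/g^6$, we have
\begin{equation}\label{eq:size}
\ell=Cg^2+4g(C+1)=(1+o(1))h,\qquad K\ell=(1+o(1))N/\log N.
\end{equation}
Write $Z_i=\{z_{i,1},\dots,z_{i,\ell}\}$. If position $x$ lies in block $a$, we call $z_{i,x}$ a \emph{marker} of block $a$. The words of a zone are identified with $h$ of its other targets. An arrangement is \emph{regular} if $\pi(z_{i,x})=x$ whenever $z_{i,x}$ is a marker or $i\in\{1,2,K-1,K\}$.

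In a regular arrangement, each word $u\in Z_i$ lies in some cell $c(u)$. For $a\in[C]$, a pair consisting of $u$ and a marker of block $a$ in $Z_{i+1}$ succeeds exactly when $c(u)\le a$. A pair consisting of a marker of block $a-1$ in $Z_{i-1}$ and $u$ succeeds exactly when $c(u)\ge a$. Now let $U$ be a set of words with numbers $a_u\in[C]$, such that at most $4g$ words of one zone share a number. By using distinct markers, a challenge can \emph{assert} that $c(u)\le a_u$ for all $u\in U$, or that $c(u)\ge a_u$ for all $u\in U$.

We build one game for each choice of the following data:
\begin{itemize}
\item a nondecreasing map $\lambda_i:[C]\to\{0,1\}^b$ for each zone;
\item a number $\kappa_G\in[gC]$ for each group $G$;
\item a map $\rho$ from the words to $\{0,1\}^b$, taken from a $4$-wise independent family of size $\poly(N)$. The polynomials of degree at most three over $\mathbb F_{2^g}$, truncated to $b$ bits, form such a family.
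\end{itemize}
There are at most $4^{CK}(gC)^{Kh/g}\poly(N)=2^{O(N/\log N)}$ choices. Cell $a$ \emph{gives} the word $u\in Z_i$ the value $\lambda_i(a)\oplus\rho(u)$. Numbers $(a_u)$ on a union of groups are \emph{balanced} if they sum to $\kappa_G$ on each of these groups $G$.

There are four types of challenges. In each, any choice of distinct markers is allowed.
\begin{enumerate}
\item A single pair $(z_{i,x},z_{i+1,x'})$, where either $i\in\{1,K-1\}$ and $x'\le x$, or $x=x'$ lies in a block.
\item For a group $G$ and numbers $(a_u)_{u\in G}$: assert $c(u)\le a_u$ on $G$ if their sum is less than $\kappa_G$, and assert $c(u)\ge a_u$ on $G$ if their sum is greater than $\kappa_G$.
\item For four distinct words that lie in one scope and one zone, and balanced numbers on the union of their groups that agree on these four words: assert $c(u)\le a_u$ on this union.
\item For a constraint, and balanced numbers on its scope such that no four words of one zone share a number and the values given by the cells $a_u$ violate the constraint: assert $c(u)\le a_u$ on the scope.
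\end{enumerate}

No challenge of type 1 succeeds if and only if $\pi$ is regular. The ``if'' part is immediate. For the converse, we have $\pi(z_{2,x'})\le\pi(z_{1,x})$ whenever $x'\le x$. So $\pi(z_{2,x})$ is at most each of $\ell-x+1$ distinct positions, and $\pi(z_{1,x})$ is at least each of $x$ distinct positions. Hence $\pi(z_{2,x})\le x\le\pi(z_{1,x})$ for all $x$, which forces equality throughout. The same argument applies to the last two zones. For a position $x$ in a block, it follows that $x=\pi(z_{1,x})\ge\pi(z_{2,x})\ge\dots\ge\pi(z_{K,x})=x$.

For regular $\pi$, no challenge of type 2 succeeds if and only if the cells $c(u)$ are balanced. In that case, a challenge of type 3 or 4 succeeds exactly when $a_u=c(u)$ for all its words, because both sets of numbers have the same sum.

\paragraph{Forward direction}
Take a satisfying assignment, and let $y_u$ be the value of word $u$. For random $\rho$, the probability that some scope contains four words with the same $y_u\oplus\rho(u)$ is at most $M(gw)^42^{-3b}<1$. Fix $\rho$ for which this does not happen. In each zone, apply Lemma~\ref{lem:bins} with capacity $g^2$ to the strings $y_u\oplus\rho(u)$. This yields maps $\lambda_i$ and a regular arrangement in which cell $c(u)$ gives $u$ the value $y_u$. Let $\kappa_G=\sum_{u\in G}c(u)$. Then no challenge of type 1 or 2 succeeds. Type 3 is excluded by the choice of $\rho$, and type 4 because all constraints are satisfied.

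\paragraph{Backward direction}
Suppose that, for some choice of the data, no challenge succeeds against $\pi$. Then $\pi$ is regular and its cells are balanced. By type 3, no four words of one scope and one zone share a cell. By type 4, the values given by the cells $c(u)$ then satisfy every constraint.

\paragraph{Running time}
The generator receives a description of a challenge, which has $\Ot(w)$ bits: its type, the index of its constraint or group, and the targets and numbers involved. From the index, it looks up the circuit and scope of the constraint, or the words of the group. For each word, it looks up the group $G$, the sum $\kappa_G$, and the strings $\rho(u)$ and $\lambda_i(a_u)$. For each position named, it looks up the block containing it, if any. These are $\Ot(w)$ bits in total, and each is computed by one gate whose table has $E=O(M+N)$ entries.

The generator then checks the conditions of the type and that the members are distinct, and it rejects if a check fails. This takes $\Ot(w^2)$ ordinary gates. In particular, the constraint is evaluated by letting each of its at most $w$ nodes select its arguments from $\Ot(w)$ available bits. So $s=\Ot(w^2)$, and Proposition~\ref{prop:gen} yields a task game of weight
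\[
\Ot\big(w^2\sqrt{M+N}+w^{14}N^{2/3}\big)=\Ot\big(N^{1-\delta/2}+N^{0.95}\big)=o(\ell).
\]
By Proposition~\ref{prop:task} and \eqref{eq:size}, and since $\log\ell=o(K)$, we obtain in polynomial time an ESG with $n=(1+o(1))N/\log N$ targets and $\tau=\Theta(n/\log^2n)$. Thus $n!\le2^{(1+o(1))N}$. Solving all $2^{o(N)}$ games takes time $2^{(\gamma+o(1))N}$, which proves (i).

\paragraph{CNFs}
For (ii) we use Schuler's width reduction \cite{Sch}. We may assume that no clause contains a variable twice. While some clause has more than $g^2$ literals, branch: either shorten it to its first $g^2$ literals, or set these literals to false and simplify. With $M$ clauses, a branch takes at most $M$ steps of the first kind and $N/g^2$ of the second. So there are at most $(M+N+1)^{N/g^2}=2^{o(N)}$ leaves, and the CNF is satisfiable if and only if some leaf is. Each leaf falls under (i), with $w=O(g^2)$ and with $\delta/2$ in place of $\delta$.

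\paragraph{Formulas}
For (iii) we cut the formula into pieces, in the spirit of Valiant \cite{Val}. Let $d=\lfloor N^{1/50}/3\rfloor$. While the formula has at least $d$ nodes, take a minimal subformula with at least $d$ nodes. It has fewer than $2d$ nodes. Guess its value, add a constraint that checks the guess, and replace the subformula by that constant. The remaining formula is the last constraint. There are at most $N^{1.01}/(d-1)=o(N)$ guessed bits, and each of the resulting $2^{o(N)}$ conjunctions falls under (i), with $Mw^4\le N^{1.08}$.
\end{proof}

\section{Conclusion}
Under (H1), the exponent $\tau$ in the dynamic program of Boehmer et al.\ cannot be lowered by a constant factor. Under (H2), the time needed to compute a Stackelberg equilibrium is $(n!)^{1\pm o(1)}$ up to polynomial factors, and allowing a multiplicative approximation does not reduce it.

Several questions remain. Our games for \Blue{} have $k=O(n)$ sensors and so hold only $O(n^2)$ bits, which is why Theorem~\ref{thm:blue} restricts the size of the formulas. We do not know whether (H1) alone implies the factorial bound. The reductions use long recharging times and do not determine the best running time for fixed $\tau$. Finally, they depend on \Red{} coordinating the sensors, and they leave open whether \Blue's problem against the greedy sensors of \cite{BHXT} can be solved in time $2^{O(n)}\poly(k)$.

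\begin{thebibliography}{99}
\bibitem{AHVW} A.~Abboud, T.~D. Hansen, V.~Vassilevska Williams, and R.~Williams. Simulating branching programs with edit distance and friends. In \emph{STOC}, 2016.
\bibitem{Bar} D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC$^1$. \emph{J. Comput. Syst. Sci.}, 38, 1989.
\bibitem{BHXT} N.~Boehmer, M.~Han, H.~Xu, and M.~Tambe. Escape sensing games: Detection-vs-evasion in security applications. In \emph{ECAI}, 2024. arXiv:2407.20981.
\bibitem{CFG} M.~Cygan, F.~V. Fomin, A.~Golovnev, A.~S. Kulikov, I.~Mihajlin, J.~Pachocki, and A.~Soca{\l}a. Tight lower bounds on graph embedding problems. \emph{J. ACM}, 64, 2017.
\bibitem{Gas} S.~Gaspers. A refutation of \#ETH via ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.
\bibitem{HIMS} D.~Hermelin, Y.~Itzhaki, H.~Molter, and D.~Shabtay. Hardness of interval scheduling on unrelated machines. arXiv:2206.12825, 2022.
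\bibitem{KG} E.~J. Kim and D.~Gon\c{c}alves. On exact algorithms for permutation CSP. arXiv:1203.2801, 2012.
\bibitem{LMStw} D.~Lokshtanov, D.~Marx, and S.~Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. In \emph{SODA}, 2011.
\bibitem{LMS} D.~Lokshtanov, D.~Marx, and S.~Saurabh. Slightly superexponential parameterized problems. In \emph{SODA}, 2011.
\bibitem{MIT} MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
\bibitem{Sch} R.~Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. \emph{J. Algorithms}, 54, 2005.
\bibitem{Spi} P.~M. Spira. On time-hardware complexity tradeoffs for Boolean functions. In \emph{4th Hawaii Int. Conf. on System Sciences}, 1971.
\bibitem{Tov} C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Appl. Math.}, 8, 1984.
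\bibitem{Val} L.~G. Valiant. Graph-theoretic arguments in low-level complexity. In \emph{MFCS}, 1977.
\end{thebibliography}

\end{document}
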